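# Three Migrations per Job Suffice: An Off-Line Reduction from Multiprocessor to Uniprocessor Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every set of jobs with arbitrary release times and deadlines that is feasible on $m$ identical processors has a feasible schedule on the same processors in which no job migrates more than three times. Equivalently, each job can be cut into at most four consecutive pieces, and the pieces distributed among the processors, so that uniprocessor EDF meets every deadline. The bound holds for each individual job and needs no spare capacity. The construction is off-line. For finite job sets with integer data it takes pseudo-polynomial time, and a variant with five migrations per job takes strongly polynomial time. For every $m\ge3$, one migration per job is not enough.

## I. Introduction

### A. Motivation

On one processor, EDF meets all deadlines whenever this is possible. It would be convenient to treat $m$ processors as $m$ separate uniprocessors, but this wastes capacity. For example, three jobs that each need two time units in $[0,3)$ fit on two processors only if one of them migrates. When all jobs share one window, McNaughton's rule needs at most one migration per job [3]. For arbitrary windows, the classical method applies that rule between every two consecutive release times or deadlines [4]. This bounds the migrations of a job only by $O(n)$, where $n$ is the number of jobs.

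Regnier, Lima and Massa [1] proposed reducing the multiprocessor problem to uniprocessor EDF. Their reduction is optimal for fixed-utilization tasks, and their simulations showed fewer than three preemptions per job on average. Its successor, RUN, has a proved average of $O(\log m)$ [2]. Two limitations remain. The reduction requires implicit deadlines, a restriction whose removal is left open in [1]. Also, an average gives no guarantee to a particular job.

No such guarantee is possible for preemptions. Even on one processor, any number of short urgent jobs may have to interrupt the same long job. The cost specific to a multiprocessor is migration. The question addressed here is whether every feasible multiprocessor system reduces to uniprocessor systems with a constant number of migrations for *every* job.

### B. Contribution

The answer is yes, for identical processors and jobs known in advance. The main result, Theorem V.1, is that **every feasible job set has a feasible schedule in which each job migrates at most three times**. It covers periodic tasks with any offsets and deadlines, and it extends to finite job sets with precedence constraints. To my knowledge, no constant bound was known for arbitrary windows.

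The proof combines two theorems about finite job sets.

1. Global scheduling with job-level priorities is optimal if each job may be promoted once, with priorities and promotion times chosen off-line (Theorem III.1).
2. Any global schedule with fixed job priorities, such as a global EDF schedule, can be mapped to processors off-line so that each job migrates at most once. The times at which jobs execute do not change (Theorem IV.1).

A job thus migrates at most once before its promotion, once across it and once after it. A strongly polynomial construction achieves five migrations per job (Theorem V.2). For $m\ge3$, two may be necessary (Theorem VI.1). Whether the best constant is two or three is left open.

### C. Structure

Section II gives the model. Section III decides when jobs execute, and Section IV decides where. Section V combines the two and treats running time. Section VI proves the lower bound. Related work is discussed in Section VII, and Section VIII concludes.

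## II. System Model and Notation

### A. Jobs and Schedules

A job $j$ has a release time $r_j\ge0$, an execution requirement $c_j>0$ and a deadline $d_j>r_j$. Its *window* is $[r_j,d_j)$. A job set may be infinite, provided that only finitely many jobs are released in each bounded interval. There are $m$ identical unit-speed processors. As in [1], preemptions and migrations take no time.

**Definition II.1 (Feasible Schedule).** A schedule gives each processor at most one job at a time, and each job at most one processor at a time. It is constant on intervals of the form $[t,t')$, finitely many of which cover any bounded period. It is *feasible* if each job $j$ executes for exactly $c_j$ time units, all within its window. A job set is feasible if it has a feasible schedule.

**Definition II.2 (Migration).** List in time order the processors on which a job executes. Each pair of consecutive entries that differ is a *migration* of that job.

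Both moving a running job and resuming a job on another processor count as migrations.

For a finite set $S$ of jobs, let
$$\operatorname{cap}(S)=\int_0^\infty \min\bigl(m,\ |\{j\in S: r_j\le t<d_j\}|\bigr)\,dt .$$
No schedule gives $S$ more time than this. Hence, in a feasible job set,
$$\sum_{j\in S}c_j\le \operatorname{cap}(S)\quad\text{for every finite }S. \tag{1}$$

### B. Splits

**Definition II.3 (Split).** A *$\kappa$-split* cuts the window of each job $j$ into at most $\kappa+1$ consecutive intervals, called *pieces*. Each piece has a processor and a non-negative budget, and the budgets of $j$ sum to $c_j$. The pieces given to each processor, regarded as jobs, must be feasible on that processor alone.

The following classical fact will be used [4], [5]. A job set is feasible on one processor if and only if every non-empty finite subset $F$ satisfies
$$\sum_{j\in F}c_j\le \max_{j\in F}d_j-\min_{j\in F}r_j, \tag{2}$$
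and in that case EDF meets all deadlines.

**Lemma II.1.** *A job set has a $\kappa$-split if and only if it has a feasible schedule in which each job migrates at most $\kappa$ times.*

*Proof.* Given such a schedule, cut each window whenever its job begins to execute after a migration, and take the executed amounts as budgets. Given a split, run EDF on each processor. The pieces of a job have disjoint windows, so they execute in order and never in parallel. ∎

**Lemma II.2.** *If every finite subset of a job set has a $\kappa$-split, so does the whole set.*

*Proof.* Enumerate the jobs and, for each $N$, take a split of the first $N$. Add empty pieces so that each job has exactly $\kappa+1$. The cut points, budgets and processors of one job range over a compact set. By a diagonal argument, there is a subsequence along which, for every job, the processors are eventually constant and the cut points and budgets converge. Each inequality (2) involves finitely many pieces and is preserved in the limit. ∎

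It is therefore enough to consider a finite feasible set of jobs $1,\dots,n$, with all windows inside some interval $[0,H)$.

## III. Promotions

In this section each job receives one real parameter, which encodes both its priority and its promotion time.

**Definition III.1 (Selection).** Let $z\in[0,n]^n$. The *level* of job $j$ at time $t\in[0,H)$ is
$$\ell_j(t)=\lfloor z_j+t/H\rfloor .$$
Its *priority* is the pair $(\ell_j(t),j)$. Pairs are compared lexicographically, and the larger one wins. Among the jobs whose windows contain $t$, the $m$ of highest priority are *selected* at $t$, or all of them if there are fewer than $m$. The total time for which $j$ is selected is denoted $s_j(z)$.

A job competes for selection throughout its window, even after receiving $c_j$ units. Its level changes at most once, rising by one. This change is its *promotion*.

Changing $z_i$ by $\varepsilon\le1$ changes $\ell_i$ on a set of measure $\varepsilon H$, so every $s_j$ is continuous. Also, raising $z_i$ cannot increase $s_j$ for $j\ne i$.

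Call $z$ *admissible* if every job $j$ has $z_j=0$ or $s_j(z)\le c_j$.

**Lemma III.1.** *If $z$ is admissible and $s_j(z)<c_j$, then $z_j<n$.*

*Proof.* Suppose $z_j=n$ and sort the $n+1$ numbers $0,z_1,\dots,z_n$. Their $n$ consecutive differences sum to $n$, so two consecutive numbers $\alpha,\beta$ satisfy $\beta\ge\alpha+1$. Let $S=\{i:z_i\ge\beta\}$, which contains $j$.

At all times, each job of $S$ has a strictly higher level than each job outside $S$. Hence $\sum_{i\in S}s_i(z)=\operatorname{cap}(S)$. Each $i\in S$ has $z_i>0$, so $s_i(z)\le c_i$, and the inequality is strict for $j$. Thus $\operatorname{cap}(S)<\sum_{i\in S}c_i$, contradicting (1). ∎

**Theorem III.1 (One Promotion).** *For every finite feasible job set there is a vector $z$ with $s_j(z)\ge c_j$ for all $j$. If the job data and $H$ are integers, such a vector, with integer promotion times, can be found in time polynomial in $n$ and $H$.*

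*Proof.* The admissible vectors form a closed subset of $[0,n]^n$ containing $0$. Choose one that maximizes $\sum_jz_j$. If $s_j(z)<c_j$, then $z_j<n$ by Lemma III.1. A small increase of $z_j$ keeps $s_j<c_j$ and increases no other $s_i$. The new vector is admissible, contradicting maximality.

For integer data, start at $z=0$. While some job has $s_j(z)<c_j$, add $1/H$ to $z_j$. Levels are constant on unit slots, so all $s_i$ are integers. Each step changes $\ell_j$ on one slot and increases $s_j$ by at most one. Admissibility is therefore preserved, and by Lemma III.1 there are at most $n^2H$ steps. ∎

An ordinary global scheduler, which discards completed jobs, also meets all deadlines with these priorities. Discarding jobs only removes competitors, so an unfinished job executes whenever it is selected.

## IV. Processor Assignment

An *item* has a fixed priority and is *present* during one non-empty interval $[t,t')$. Priorities are distinct. At each time the $m$ present items of highest priority are selected, or all of them if there are fewer. The aim is to place the selected items on processors so that each item changes processor at most once.

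### A. Nested Sequences

Consider a sequence $R_0,\dots,R_N$ of sets of $m$ items. At *step* $k$, either $R_k=R_{k-1}$, or exactly one item leaves and one enters. A step of the second kind is a *handover*.

**Definition IV.1 (Gap).** A *gap* of an item $x$ is a non-empty integer interval $[a,b]$ such that $x$ belongs to $R_{a-1}$ and $R_{b+1}$ but to none of $R_a,\dots,R_b$. Step $a$ *opens* the gap and step $b+1$ *closes* it. A step that neither opens nor closes a gap is *quiet*.

At a quiet handover, the leaving item never returns and the entering item has not occurred before.

**Definition IV.2 (Nested Sequence).** The sequence is *nested* if:

- (N1) no step both opens a gap and closes a gap;
- (N2) any two gaps are disjoint, or one contains the other.

A finite set of items defines a sequence as follows. Add $m$ idle items that are always present and have the lowest priorities. List the arrivals and departures of the other items in time order, breaking ties arbitrarily. Let $R_k$ consist of the $m$ highest-priority items present after the first $k$ events. Each event causes at most one handover.

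**Lemma IV.1.** *This sequence is nested.*

*Proof.* An item is present throughout each of its gaps. So a step that opens a gap must be caused by the arrival of the entering item. That item has not occurred before, which gives (N1).

Distinct gaps are opened by distinct steps. Let $[a,b]$ be a gap of $x$ and $[a',b']$ a gap of $x'$, with $a<a'\le b$. At index $a'-1$ both items are present and only $x'$ is selected, so $x'$ outranks $x$. If $b'>b$, then at index $b+1$ both are present and only $x$ is selected, which is impossible. This gives (N2). ∎

### B. Gap Contraction

An *assignment* consists of bijections $\pi_k:R_k\to\{1,\dots,m\}$. An item *moves* at step $k$ if it belongs to both $R_{k-1}$ and $R_k$ and has different processors in them.

Gaps will be removed one at a time. For the induction to work, each quiet handover needs an *owner*: one of its two items, which keeps its single move in reserve for that handover.

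**Lemma IV.2.** *Every nested sequence has an assignment, and a choice of owner for each quiet handover, such that:*

- *(A1) no item moves at a quiet step;*
- *(A2) after each gap, the item returns to the processor it left;*
- *(A3) for each item, the number of its moves plus the number of handovers it owns is at most one.*

*Proof.* Use induction on the number of gaps. If there are none, let each entering item take the processor of the leaving item, and let the leaving item own the handover. Nothing moves, and each item leaves at most once.

Otherwise, take a gap $[a,b]$ that is minimal under inclusion, and let $x$ be its item. Steps $a+1,\dots,b$ are quiet. Indeed, a gap opened or closed by one of them would meet $[a,b]$ without containing it, and by (N2) would lie strictly inside it.

Follow each member of $R_a$ up to index $b$, passing from the leaving item to the entering item at each handover. This gives $m$ disjoint lists of items, called *lanes*. Each lane has one current item at each index in $[a,b]$. Let

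- $Y=(y_1,\dots,y_p)$ be the lane whose first item enters at step $a$, replacing $x$;
- $W=(w_1,\dots,w_q)$ be the lane whose last item leaves at step $b+1$, replaced by $x$.

By (N1) and the quietness of the intermediate steps,
$$\text{no item of }Y\text{ occurs before index }a,\quad\text{and no item of }W\text{ occurs after index }b. \tag{3}$$
Moreover, $y_1,\dots,y_{p-1}$ and $w_2,\dots,w_q$ occur only within $[a,b]$.

*Case 1: $Y=W$.* Form a sequence $R'$ by replacing the current item of $Y$ by $x$ at every index in $[a,b]$. Steps $a$ and $b+1$, and the handovers within $Y$, now change nothing. By (3), the items of $Y$ disappear. The gap $[a,b]$ is gone, and all other gaps and handovers are unchanged. So $R'$ is nested and the induction hypothesis applies.

Steps $a,\dots,b+1$ are quiet in $R'$, so $x$ stays on one processor $P$ from index $a-1$ to index $b+1$. To obtain an assignment for $R$, place $Y$ on $P$ during $[a,b]$ and keep everything else. Let each handover within $Y$ be owned by its leaving item. No move is added, and (A1)–(A3) hold.

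*Case 2: $Y\ne W$.* Here $w_1\in R_{a-1}$ and $y_p\in R_{b+1}$. Form $R'$ by replacing the current items of $Y$ and $W$ by $x$ and $y_p$ at every index in $[a,b]$. Then
$$R'_a=(R_{a-1}\setminus\{w_1\})\cup\{y_p\},\qquad R'_b=R_{b+1}.$$
Step $a$ has become a handover from $w_1$ to $y_p$, and it is quiet by (3). Step $b+1$ and the handovers within $Y$ and $W$ now change nothing. The items $y_1,\dots,y_{p-1},w_2,\dots,w_q$ disappear. The last run of $w_1$ ends no later than before, and the first run of $y_p$ is extended back to index $a$. Again the gap $[a,b]$ is gone and all other gaps and handovers are unchanged, so the induction hypothesis applies.

Steps $a,\dots,b+1$ are quiet in $R'$. Hence $x$ stays on one processor $P$ from index $a-1$ to index $b+1$. Another processor $Q$ holds $w_1$ at index $a-1$ and holds $y_p$ from index $a$ to index $b+1$. Keep the assignment except on $P$ and $Q$ during $[a,b]$, where the owner of step $a$ decides the placement:

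| Owner of step $a$ in $R'$ | Lane on $P$ | Lane on $Q$ | The one added move |
|---|---|---|---|
| $y_p$ | $Y$ | $W$ | $y_p$ moves from $P$ to $Q$ at step $b+1$ |
| $w_1$ | $W$ | $Y$ | $w_1$ moves from $Q$ to $P$ at step $a$ |

Steps $a$ and $b+1$ are not quiet in $R$, so (A1) holds. Item $x$ returns to $P$, and the processors at the ends of all other gaps are unchanged, so (A2) holds.

Step $a$ needs no owner in $R$, so the item that gains a move loses an owned handover. Let each handover within $Y$ be owned by its leaving item, and each handover within $W$ by its entering item. These owners are exactly the items that disappeared from $R'$. Each owns one handover and never moves. Thus (A3) holds. ∎

**Theorem IV.1 (One Migration).** *For every finite set of items, the selected items can be placed on distinct processors at all times so that each item changes processor at most once. The placement can be computed in time polynomial in the number of items.*

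*Proof.* One may assume that $m$ is at most the number of items. Apply Lemmas IV.1 and IV.2. By (A2), an item changes processor only by moving, and by (A3) it moves at most once.

At time $t$, use $\pi_k$, where $k$ is the number of events up to and including $t$, and ignore the idle items. Simultaneous events cause some indices to be skipped, which adds no processor changes. There are at most $N$ gaps, and each contraction takes polynomial time. ∎

In particular, take any global schedule of finitely many jobs with fixed job priorities, and regard each job as an item present from release to completion. The same schedule can then be executed with at most one migration per job.

## V. Reduction to Uniprocessors

### A. Reduction Correctness

**Theorem V.1 (Reduction).** *Every job set that is feasible on $m$ identical processors has a feasible schedule on those processors in which each job migrates at most three times. Equivalently, it has a $3$-split. For $n$ jobs with integer data and windows in $[0,H)$, both can be computed in time polynomial in $n$ and $H$.*

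*Proof.* By Lemmas II.1 and II.2, it suffices to construct the schedule for a finite set. Take $z$ from Theorem III.1, and cut each window at the promotion time of its job if that time lies inside the window. Each job becomes one or two items of fixed priority. The selected items correspond exactly to the selected jobs.

Place the items by Theorem IV.1. A job changes processor at most once within each of its items and at most once between them. Execute job $j$ during the first $c_j$ units of its selected time, and leave the processor idle during the rest. This is possible because $s_j(z)\ge c_j$. ∎

At run time, each processor needs only its own EDF queue of pieces. If jobs finish early, (2) still holds and no deadline is missed. For synchronous periodic tasks with constrained deadlines, a split of one hyperperiod can be repeated forever.

**Corollary V.1.** *Consider finitely many jobs on identical processors, with release times, deadlines and precedence constraints. Every schedule that respects these constraints can be replaced by one that also respects them, completes no job later, and migrates each job at most three times.*

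*Proof.* Give each job the window from its start to its completion in the given schedule, and apply Theorem V.1. No job starts earlier or completes later, so all constraints are preserved. ∎

Limiting every job to three migrations therefore costs nothing for any objective that is non-decreasing in the completion times.

### B. Reduction Complexity

The running time above depends on $H$. This dependence can be removed by allocating whole intervals, at the price of one more item per job.

The release times and deadlines cut time into $K<2n$ consecutive *cells*, of lengths $\Delta_1,\dots,\Delta_K$. Below, a job is paired only with cells in its window. An *allocation* consists of amounts $e_{jk}$ with
$$0\le e_{jk}\le\Delta_k,\qquad \sum_je_{jk}\le m\Delta_k,\qquad \sum_ke_{jk}\le c_j. \tag{4}$$
Job $j$ *holds* cell $k$ if $e_{jk}>0$, and *fills* it if $e_{jk}=\Delta_k$. It is *short* if $\sum_ke_{jk}<c_j$. Cell $k$ is *saturated* if $\sum_je_{jk}=m\Delta_k$.

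Each job also has an integer $\lambda_j\ge0$ and a *frontier* cell $f_j$. These define an upper and a lower priority, which differ only at the frontier:
$$p_j^+(k)=\bigl(\lambda_j+\mathbf 1[k\ge f_j],\,j\bigr),\qquad p_j^-(k)=\bigl(\lambda_j+\mathbf 1[k>f_j],\,j\bigr).$$
The first coordinate is again called the level. Two invariants will be maintained:

- (I1) If $i$ holds $k$ and $j\ne i$ does not fill $k$, then $p_i^+(k)>p_j^-(k)$.
- (I2) If $j$ does not fill $k$ and $p_j^-(k)$ has positive level, then $k$ is saturated.

**Lemma V.1.** *For a finite feasible job set, an allocation with no short job, together with values $\lambda_j,f_j$ satisfying (I1), can be found in strongly polynomial time.*

*Proof.* Start with all amounts zero, $\lambda_j=0$, and $f_j$ the last cell of the window of $j$. Both invariants hold.

Let $k=f_j$. Job $j$ is *blocked* if it fills $k$, or if $k$ is saturated and no holder has upper priority below $p_j^+(k)$. If $j$ is not blocked and $k$ is not saturated, $j$ is *free*. In the remaining case, the *victim* of $j$ is the holder of $k$ with the lowest upper priority in $k$.

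While a short job exists, start from it and follow victims until one of the following happens.

1. A blocked job $j$ is reached. *Advance* it by moving $f_j$ one cell earlier. If $f_j$ is already its first cell, increase $\lambda_j$ by one and reset $f_j$ to its last cell.
2. A free job is reached. *Push* along the path: each job on it gains $\delta$ in its frontier cell, and its victim, if it has one, loses $\delta$ in that cell.
3. A job is reached twice. Push in the same way along the resulting cycle only.

In a push, $\delta$ is as large as (4) allows. Two unblocked jobs with the same frontier are both free or have the same victim. So the cells involved in a push are distinct, and $\delta>0$. Only the first job of a path changes its total.

*Invariants.* Advancing $j$ lowers no priority. It changes $p_j^-$ only at the old frontier, where $p_j^-$ rises to the old $p_j^+$. As $j$ was blocked, both invariants are preserved.

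A push keeps saturated cells saturated and decreases amounts only in such cells, so it preserves (I2). Consider (I1) when $j$ gains in cell $k$. If $k$ was not saturated, every job not filling it has lower priority of level zero by (I2), whereas $p_j^+(k)$ has positive level. If $k$ was saturated, $j$ and all other holders have upper priority above that of the victim. So (I1) holds both for the possibly new holder $j$ and for the victim, which may cease to fill $k$.

*Levels.* A job $j$ that is advanced has $\lambda_j<n$. Suppose otherwise. Push a small amount along the path leading to $j$, unless $j$ is the first job of that path. In the resulting allocation $j$ is short and the invariants hold.

Some $g\in\{0,\dots,n-1\}$ differs from every $\lambda_i$. Let $S=\{i:\lambda_i>g\}$, which contains $j$. Lower priorities in $S$ have level at least $g+1$, and upper priorities outside $S$ have level at most $g$. By (I1) and (I2), each cell is either filled by every job of $S$ whose window contains it, or saturated and held only by jobs of $S$. Thus $S$ receives at least $\operatorname{cap}(S)$. Since $j$ is short, this contradicts (1) and (4).

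*Running time.* There are consequently at most $n^2K$ advances. Each push ends because a job ceases to be short, a cell becomes saturated, or some $e_{jk}$ reaches $0$ or $\Delta_k$. The first two events occur at most $n+K$ times.

In a saturated cell, the lowest upper priority among the holders never decreases. So once $j$ has lost time in $k$, it cannot gain there until $p_j^+(k)$ rises. For each of the at most $n+2$ values of $p_j^+(k)$, the amount $e_{jk}$ therefore reaches each of its bounds at most once.

Altogether there are $O(n^3)$ iterations, each using polynomially many additions, subtractions and comparisons. Integer data give integer amounts bounded by the cell lengths. ∎

**Theorem V.2 (Reduction Complexity).** *For a finite feasible job set with rational data, a feasible schedule with at most five migrations per job can be computed in strongly polynomial time.*

*Proof.* Take the output of Lemma V.1. For a cell $k$, let $F_k$ be the set of jobs with frontier $k$, and let $A\Delta_k$ be their total amount in it. Lay these amounts end to end and wrap them around the cell, as in McNaughton's rule. Each job of $F_k$ receives one subinterval of the cell, or an initial and a final subinterval. Each time in the cell is covered by $\lfloor A\rfloor$ or $\lceil A\rceil$ of these subintervals.

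Declare $j$ present during its subintervals of its frontier cell and throughout the other cells of its window. Give it priority $p_j^+(k)$ in cell $k$. This represents $j$ by at most three items: one before the frontier cell and at most two from that cell onward. Items of the same job never coexist, so ties between them may be broken arbitrarily.

It remains to check that each $j$ is selected for at least $e_{jk}$ in cell $k$. Outside $F_k$, upper and lower priorities in $k$ coincide. By (I1), every holder therefore outranks every present non-holder. Also by (I1), at most one holder $v\notin F_k$ fails to fill $k$, and all other holders outrank it.

Let $B$ be the number of jobs outside $F_k$ that fill $k$. By (4),
$$B+A+e_{vk}/\Delta_k\le m,$$
where the last term is omitted if $v$ does not exist. Hence $B+\lceil A\rceil\le m$, and each holder other than $v$ is selected whenever it is present. If $B+\lceil A\rceil<m$, then $v$ is selected throughout the cell. Otherwise it is selected for $(\lceil A\rceil-A)\Delta_k\ge e_{vk}$.

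Apply Theorem IV.1 and discard surplus time as before. A job migrates at most once within each of its three items and at most twice between them. ∎

### C. Illustration

For the three jobs of Section I-A, take $H=3$ and $z=(2/3,1/3,0)$. Jobs 3 and 2 start at time 0. Job 1 is promoted at time 1 and displaces job 2. Job 2 is promoted at time 2 and displaces job 3. Each job is selected for two time units.

The assignment step matters when there are many short jobs. On two processors, let a low-priority item $x$ be present throughout, and let higher-priority items $v_1,\dots,v_N$ be present during $[2i,2i+3)$, $i=1,\dots,N$. If running items never move, $v_{i+1}$ takes the processor of $x$, and $x$ later resumes on that of $v_i$. Then $x$ migrates $N-1$ times. Instead, keep $x$ on processor 1 and start $v_1$ on processor 2. Start each $v_{i+1}$ on processor 1 and move it to processor 2 when $v_i$ departs. Now no item migrates twice.

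## VI. Assessment

The bound of Theorem V.1 is within one of the best possible. In particular, McNaughton's bound of one migration per job does not extend to arbitrary windows.

**Theorem VI.1 (Lower Bound).** *For every $m\ge3$ there is a finite feasible job set such that, in every feasible schedule, some job migrates at least twice.*

*Proof.* Take $m$ consecutive rounds of length $3m$. With time measured from its start, each round contains:

- jobs $g_1,\dots,g_m$, where $g_i$ has window $[i-1,\,3m-i+1)$ and requires one unit less than the length of this window;
- a job $u$ with window $[m,2m)$, called the *middle*, and requirement $m$.

There are also long jobs $h_2,\dots,h_m$ with window $[0,3m^2)$, where $h_k$ requires $2m(k-1)$.

*Phase $i$* of a round consists of the first and last unit of the window of $g_i$. The job set is feasible: run $u$ throughout the middle, run $g_i$ throughout its window except $[m+i-1,m+i)$, and run $h_k$ in phases $1,\dots,k-1$ of every round.

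Now consider any feasible schedule. In a middle, $u$ needs $m$ units and each $g_i$ needs at least $m-1$. This exhausts the capacity $m^2$. So each $g_i$ receives exactly $m-1$ units there and executes throughout the rest of its window. During a middle, no long job executes and no processor is idle.

In phase $l$, the jobs $g_1,\dots,g_l$ leave $m-l$ processors. The jobs $h_{i+1},\dots,h_m$ can therefore receive at most
$$2m\sum_{l=1}^m\min(m-i,\,m-l)=2m\sum_{k=i+1}^m(k-1),$$
where both sums count the pairs $(k,l)$ with $\max(i,l)<k\le m$. This is exactly their requirement. Hence they all execute throughout phase $i$ of every round.

Suppose no job migrates twice. There are $m-1$ long jobs and $m$ rounds, so in some round each $h_k$ uses a single processor $P_k$. These processors are distinct, since all long jobs execute in phase 1. Call the remaining processor $P_1$.

By induction on $i$, the job $g_i$ of this round uses only $P_i$. Indeed, during phase $i$, the processors $P_1,\dots,P_{i-1}$ run $g_1,\dots,g_{i-1}$, and $P_{i+1},\dots,P_m$ run long jobs. So $g_i$ starts and finishes on $P_i$, and with at most one migration it cannot leave.

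In the middle, each $P_i$ is busy for $m$ units, of which $g_i$ supplies $m-1$. Thus $u$ executes on every processor and migrates at least $m-1\ge2$ times, a contradiction. ∎

Knowledge of future jobs cannot be dispensed with in this model. For $m\ge2$, no on-line algorithm schedules every feasible job set, even with unlimited migration [8].

## VII. Related Work

The closest results concern removing migration altogether. Kalyanasundaram and Pruhs [6] showed that $6m-5$ processors suffice. Megow and Zondervan [7] recently proved the tight bound $2m-1$, and showed that speed two on $m$ processors also suffices. Forbidding migration can thus nearly double the required platform, whereas by Theorem V.1 three migrations per job require no enlargement. The proof in [7] exchanges two processors among the jobs inside a pause of another job. Lemma IV.2 makes a related choice between two placements inside a gap.

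On the original platform, the earlier bounds known to me restrict the jobs or count totals. Besides [3], Sahni [9] obtains at most $n-2$ preemptions in total when all jobs are released together. Baptiste et al. [10] obtain at most $m-1$ preemptions per job when minimizing the total completion time of equal-length jobs. For implicit-deadline tasks, DP-Wrap [11] makes at most $m-1$ migrations between consecutive deadlines, and RUN [2] has the average bound stated earlier. Under global EDF, the total number of migrations is known to be at most the number of jobs [12]. Theorem IV.1 turns this average into a bound for each job.

Cutting windows into pieces scheduled by local EDF is the mechanism of the semi-partitioned algorithms EDF-WM [13] and C=D [14], which split all jobs of a task alike. Theorem V.1 shows that the mechanism is optimal with four pieces once each job may be split in its own way. Similarly, dual-priority scheduling [15] is not optimal with parameters fixed per task, even on one processor [16], while Theorem III.1 chooses them per job.

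Three proof ideas come from elsewhere. Pushing real parameters whose fractional parts encode times is in the spirit of van den Heuvel and Thomassé's work on cyclic orderings of matroids [17]. Obtaining a violated cut from a gap between levels is familiar from push-relabel algorithms [18]. The path and cycle pushes of Lemma V.1 follow algorithms for stable allocation [19].

## VIII. Conclusion

Every feasible job set on identical processors reduces, off-line, to one uniprocessor EDF problem per processor, with at most three migrations for each job. This extends the aim of [1] to arbitrary release times and deadlines and gives it a worst-case guarantee.

Three questions remain. The first is whether two migrations per job always suffice. The second is whether three can be achieved in polynomial time. The third is whether a constant bound for every job can be achieved on-line for sporadic tasks with implicit deadlines.
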